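# POLYNOMIAL-TIME CONTINUATION OF AN OBJECTIVE PARAMETER FOR UNIFORMLY REGULAR SQUARE QUADRATIC SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the data of a nonlinear program are quadratic, changing an objective parameter amounts to moving the right-hand side of a system of quadratic equations. Let $q:\mathbb R^n\to\mathbb R^n$ be quadratic. Suppose that its Jacobian $J$ is invertible, with $\|J(x)^{-1}y\|\le\beta$, throughout a real Euclidean ball of radius $R$ about $x^0$. We prove that the solution of $q(x)=q(x^0)+zy$ is holomorphic for complex $|z|<R/(8\beta)$. This radius involves neither the second derivatives nor the dimension. It is optimal up to the factor 8, and no such radius exists for cubic maps. Consequently, if $\|J(x)^{-1}q(x^0)\|\le R$ on the ball and the data are rational, the nonconvex penalty function $\|q(x)\|^2$ can be minimized globally to accuracy $\epsilon$ in time polynomial in the input length and $\log(1/\epsilon)$. Under the same kind of regularity, we follow the stationary points of an objective penalty function. For $P_*(\kappa)$ linear complementarity problems with a well-centered, strictly feasible starting point, we reduce the dependence of the iteration bound on $\kappa$ from $1+\kappa$ to $\sqrt{1+\kappa}$, using one matrix factorization and logarithmically many linear solves per iteration.

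2020 *Mathematics Subject Classification.* Primary: 65H10; Secondary: 90C30, 90C33, 90C60.

*Key words and phrases.* Penalty function, objective parameter, quadratic equations, analytic continuation, polynomial time.

## 1. Introduction.

We start from the nonlinear program

$$
(P)\qquad \min\ f_0(x)\quad\text{s.t.}\quad f_i(x)\le0,\ \ i\in I=\{1,\dots,m\},
$$

in which $f_0,\dots,f_m$ are real polynomials of degree at most two. Convexity is not assumed.

A classical penalty method approaches (P) by increasing a weight. Morrison [11] kept the weight fixed and moved a target $M$ for the objective value instead. Meng, Hu and Dang [9] developed this idea for a family of penalty functions that includes

$$
F(x,M)=(f_0(x)-M)^2+\sum_{i\in I}\max\{f_i(x),0\}^2. \tag{1}
$$

Their aim was to obtain smooth subproblems, open to Newton-type methods, without very large weights. Their OPFA algorithm minimizes $F(\cdot,M)$ globally for each trial value of $M$. Their modified algorithm settles for stationary points. They do not estimate the work in the subproblems.

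This leaves two questions. If there are no spurious stationary points, can the subproblem be solved in polynomial time? And once it has been solved, how far can $M$ be moved for the price of one matrix factorization? We study both through the equation

$$
q(x)=q(x^0)+zy, \tag{2}
$$

where $q$ is a quadratic map with as many components as variables, $y$ is a fixed vector, and $z$ is the change in the parameter.

Write $J$ for the Jacobian of $q$. The gradient of $\|q(x)-y\|^2$ is $2J(x)^T(q(x)-y)$. So $J$ is invertible on a ball exactly when none of these least-squares functions has a stationary point of positive value there. The quantitative form of this condition is

$$
\|J(x)^{-1}\|\le1/\delta\quad\text{for }\|x-x^0\|<R,\qquad\quad \|q(x^0)\|\le\delta R. \tag{3}
$$

Under (3), the continuation argument of Hadamard shows that $q$ has a zero in the closed ball; see [13].

The known general methods for finding this zero pay for the curvature of $q$. If $L$ is a Lipschitz constant of $J$, the methods of Nesterov [12] and of Polyak and Tremba [14] have iteration bounds of order

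$$
L\|q(x^0)\|/\delta^2
$$

before fast local convergence begins. This number can be exponential in the length of the data. The affine-invariant Kantorovich theory [4] and Smale's point estimates [16] measure curvature better, but their constants can also be arbitrarily large under (3).

Polynomial algorithms are known under other structural assumptions. Grigoriev and Pasechnik [17] treat a fixed number of quadratic equations. Etessami, Stewart and Yannakakis [5] treat probabilistic polynomial systems, and Ahmadi and Zhang [1] find local minima of cubic polynomials. We know of no earlier polynomial bound under (3) alone.

In this paper we prove that, for a square quadratic system, a first-order bound on a real ball controls all derivatives of the solution curve. If $\|J(x)^{-1}y\|\le\beta$ on the ball of radius $R$, then the Taylor series of the solution of (2) converges for

$$
|z|<\frac{R}{8\beta}
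$$

(Theorem 2.2). There are three consequences.

- Square quadratic systems satisfying (3), or a weaker condition in one direction, can be solved in polynomial time (Theorem 2.3).
- If the optimality system of (1) is regular on a ball, one factorization gives stationary points of $F(\cdot,M)$, to any accuracy, for an explicit interval of values of $M$ (Theorem 2.4).
- For the nonconvex quadratic program associated with a $P_*(\kappa)$ linear complementarity problem, regularity holds automatically. From a well-centered, strictly feasible point with objective value $M_0$, accuracy $\epsilon$ is reached in $O(\sqrt{(1+\kappa)n}\,\log(2M_0/\epsilon))$ iterations (Theorem 2.5). The classical bound of Kojima, Megiddo, Noma and Yoshise [7] has the factor $(1+\kappa)\sqrt n$. The later bounds known to us, including those for higher-order methods [15], are also at least linear in $\kappa$.

Power series along solution curves are an old device. They appear in the extrapolation of Fiacco and McCormick [6], in interior point methods [10], in the asymptotic numerical method [3], and in the holomorphic embedding method for power flow [18]. Our contribution is the radius of convergence. The midpoint identity used below is familiar from the proof of Wang's theorem [19], the Jacobian conjecture in degree two. Maps whose real points have only real preimages are studied by Kummer and Shamovich [8], and Theorem 2.1(i) is a local, quantitative property of that kind.

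Section 2 contains the theorems and the algorithms. Section 3 gives examples that show their scope, and Section 4 concludes.

## 2. A power series method with objective parameters.

Let $q:\mathbb R^n\to\mathbb R^n$ be a polynomial map of degree at most two, extended to $\mathbb C^n$ by the same formulas. Then

$$
q(x+h)=q(x)+J(x)h+B(h,h),
$$

where $B$ is a symmetric bilinear map with real coefficients. Expanding about a midpoint, and about a real part, gives

$$
q(x)-q(x')=J\Big(\frac{x+x'}2\Big)(x-x'), \tag{4}
$$

$$
\operatorname{Im}q(a+ib)=J(a)b\qquad(a,b\in\mathbb R^n). \tag{5}
$$

We write $U(x^0,R)$ for the open real ball. In Theorems 2.1 and 2.2 the norm may come from any inner product on $\mathbb R^n$. Elsewhere it is the standard Euclidean norm unless another is specified.

**Definition 2.1** Let $x^0,y\in\mathbb R^n$ and $R,\beta>0$. The map $q$ is *$(R,\beta)$-regular at $x^0$ in the direction $y$* if, for every $x\in U(x^0,R)$, the matrix $J(x)$ is invertible and $\|J(x)^{-1}y\|\le\beta$.

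Only real points occur in this definition. To pass to complex points we use two standard facts; see [2].

**(A)** Let $Z\subset\mathbb C^{n+1}$ be the common zero set of $n$ polynomials. Every irreducible component of $Z$ has positive dimension and is connected and unbounded. If the real part of a polynomial has a local minimum on such a component, then the polynomial is constant on that component.

**(B)** Let $D\subset\mathbb C^n$ be bounded and open. Let $g_z:\mathbb C^n\to\mathbb C^n$ be polynomial maps that depend continuously on $z$ in a disc and have no zero on $\partial D$. Then the number of zeros of $g_z$ in $D$, counted with multiplicity, is finite and independent of $z$. Each multiplicity is a positive integer, and it equals one exactly when the Jacobian at the zero is invertible.

The first theorem shows that the complex solutions near $x^0$ are cut off from all the others.

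**Theorem 2.1.** *Let $q$ be $(R,\beta)$-regular at $x^0$ in the direction $y$. Let $(z,x)\in\mathbb C\times\mathbb C^n$ solve (2), with $\operatorname{Re}x\in U(x^0,R)$. Then:*

*(i) $\|\operatorname{Im}x\|\le\beta|\operatorname{Im}z|$.*

*(ii) If $z$ is real, then $x$ is real and $\|x-x^0\|\le\beta|z|$.*

*(iii) If $|z|\le R/(8\beta)$, then $\|\operatorname{Re}x-x^0\|\ne R/2$.*

*Proof.* Write $z=s+it$ and $x=a+ib$.

(i) By (5), $J(a)b=ty$. Hence $b=tJ(a)^{-1}y$.

(ii) By (i), $b=0$. The midpoint of $x$ and $x^0$ lies in the ball, so (4) gives $x-x^0=zJ((x+x^0)/2)^{-1}y$.

(iii) Choose orthonormal coordinates centered at $x^0$. Measure $x$ in units of $R/4$ and $z$ in units of $R/(4\beta)$. We may then assume that

$$
x^0=0,\qquad R=4,\qquad \beta=1.
$$

Suppose that $(\hat z,\hat x)=(\hat s+i\hat t,\hat a+i\hat b)$ is a solution with $|\hat z|\le1/2$ and $\|\hat a\|=2$. By (ii), $\hat t\ne0$. The complex conjugate of a solution is a solution, so we may take $\hat t>0$.

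Let $Z\subset\mathbb C^{n+1}$ be the set of all solutions of (2), and put

$$
K=\{(z,x)\in Z:\ 0\le t\le1,\ \ |s|\le3/2,\ \ \|a-\hat a\|\le3/2\}.
$$

Let $K^\circ$ be the subset on which all these inequalities are strict. It is open in $Z$ and contains $(\hat z,\hat x)$. On $K$ we have $\|a\|\le7/2<4$, so $\|b\|\le t$ by (i). In particular, $K$ is compact.

Consider the polynomial

$$
\varphi(z,x)=(x-\hat a)^T(x-\hat a)+z^2-4iz,
$$

in which no complex conjugation occurs. On $K$,

$$
\begin{aligned}
\operatorname{Re}\varphi&=\|a-\hat a\|^2-\|b\|^2+s^2-t^2+4t\\
&\ge\|a-\hat a\|^2+s^2+(4t-2t^2).
\end{aligned} \tag{6}
$$

The three terms in the last line are nonnegative. We check that $\operatorname{Re}\varphi\ge2$ on $K\setminus K^\circ$.

- If $t=1$, the third term equals 2.
- If $|s|=3/2$ or $\|a-\hat a\|=3/2$, one of the first two terms equals $9/4$.
- If $t=0$, then $\|a\|\le|s|$ by (ii). Thus $\operatorname{Re}\varphi\ge(2-|s|)^2+s^2\ge2$.

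On the other hand, $\hat s^2+\hat t^2\le1/4$ and $0<\hat t\le1/2$ give

$$
\operatorname{Re}\varphi(\hat z,\hat x)\le\hat s^2-\hat t^2+4\hat t\le\frac14+4\hat t-2\hat t^2\le\frac74.
$$

So the minimum of $\operatorname{Re}\varphi$ on $K$ is less than 2 and is attained in $K^\circ$. Let $Z'$ be an irreducible component of $Z$ through a minimizer. By (A), $\varphi$ is constant on $Z'$, and hence $Z'$ does not meet $K\setminus K^\circ$. The nonempty set $Z'\cap K=Z'\cap K^\circ$ is therefore both closed and open in $Z'$. Since $Z'$ is connected, $Z'\subset K$. This is impossible, because $Z'$ is unbounded. □

Substituting $x=x^0+\sum_{j\ge1}c_jz^j$ in (2) gives

$$
J(x^0)c_1=y,\qquad J(x^0)c_j=-\sum_{l=1}^{j-1}B(c_l,c_{j-l})\quad(j\ge2). \tag{7}
$$

The coefficients are real, and one factorization of $J(x^0)$ serves for all of them. We now prove the main theorem.

**Theorem 2.2.** *Let $q$ be $(R,\beta)$-regular at $x^0$ in the direction $y$, and put $\rho=R/(8\beta)$. Then the series*

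$$
x(z)=x^0+\sum_{j\ge1}c_jz^j
$$

*converges for all complex $|z|<\rho$, its sum solves (2), and*

$$
\sum_{j\ge1}\|c_j\|^2\rho^{2j}\le(R/8)^2. \tag{8}
$$

*For real $z$ with $|z|\le\rho/2$ and every $p\ge1$,*

$$
\|x(z)-x^0\|\le\beta|z|,\qquad \Big\|x(z)-x^0-\sum_{j=1}^pc_jz^j\Big\|\le2^{-p}\frac R8. \tag{9}
$$

*Proof.* Let

$$
D=\{a+ib:\ \|a-x^0\|<R/2,\ \ \|b\|<R/4\}.
$$

Let $|z|<\rho$. By Theorem 2.1(i) and (iii), a solution of (2) in the closure of $D$ has $\|b\|\le R/8$ and $\|a-x^0\|\ne R/2$. So no solution lies on $\partial D$.

For $z=0$, Theorem 2.1(ii) shows that $x^0$ is the only solution in $D$, and $J(x^0)$ is invertible. By (B), for each $|z|<\rho$ there is exactly one solution $x(z)$ in $D$, and $J(x(z))$ is invertible. The implicit function theorem and uniqueness show that $x(z)$ is holomorphic on the disc. Its Taylor coefficients satisfy (7).

Since the coefficients are real, $\operatorname{Im}x(re^{i\vartheta})=\sum_jc_jr^j\sin j\vartheta$ for $0<r<\rho$. Parseval's identity and Theorem 2.1(i) give

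$$
\sum_{j\ge1}\|c_j\|^2r^{2j}=\frac1\pi\int_0^{2\pi}\|\operatorname{Im}x(re^{i\vartheta})\|^2\,d\vartheta\le\beta^2r^2.
$$

Letting $r\to\rho$ proves (8). The first inequality in (9) is Theorem 2.1(ii). For the second, (8) gives $\|c_jz^j\|\le2^{-j}R/8$, and we sum over $j>p$. □

**Remark 1.** If regularity holds for an arbitrary norm, for instance on a box, the series still converges for $|z|<R/(8\beta\sqrt n)$. Indeed, John's theorem provides a Euclidean norm with $|h|\le\|h\|\le\sqrt n\,|h|$, and $q$ is $(R/\sqrt n,\beta)$-regular for that norm.

Theorem 2.2 lets us remove a fixed fraction of the residual at every step, however curved the system is. This gives the following Power Series Algorithm (PSA). Here $\Lambda$ is any upper bound for $\|J(x)\|$ on $U(x^0,R)$, and $\tau_k=(31/32)^k$.

**PSA Algorithm:**

**Step 1:** Given $x^0$, $R$ and $0<\epsilon\le\Lambda R$, let $y=-q(x^0)$ and $k=0$. Let $N$ be the least integer with $\tau_N\le\epsilon/(2\Lambda R)$, and let $p$ be the least integer with $N2^{-p}\le\tau_N/2$.

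**Step 2:** Compute $c_1,\dots,c_p$ from (7), with $x^k$ in place of $x^0$.

**Step 3:** Let $x^{k+1}$ be $x^k+\sum_{j=1}^pc_j(\tau_k/32)^j$, rounded with an error of norm at most $2^{-p-1}R$.

**Step 4:** Increase $k$ by one. If $k=N$, stop. Otherwise return to Step 2.

**Theorem 2.3.** *Let $q:\mathbb R^n\to\mathbb R^n$ be quadratic. Suppose that $J(x)$ is invertible and*

$$
\|J(x)^{-1}q(x^0)\|\le R\qquad\text{for all }x\in U(x^0,R). \tag{10}
$$

*This holds in particular under (3).*

*(i) The PSA algorithm returns $x^N\in U(x^0,R)$ with $\|q(x^N)\|\le\epsilon$. Both $N$ and $p$ are $O(\log(2\Lambda R/\epsilon))$.*

*(ii) If $q$, $x^0$, $R$ and $\epsilon$ are rational, such a point can be computed in time polynomial in their binary length.*

*(iii) The map $q$ has a zero $x^*$ in the closed ball. Under (3), $\|x^N-x^*\|\le\epsilon/\delta$.*

*Proof.* (i) We prove by induction that, for $0\le k\le N$,

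$$
\|x^k-x^0\|\le R(1-\tau_k)+k2^{-p}R,\qquad \|q(x^k)-\tau_kq(x^0)\|\le k2^{-p}\Lambda R. \tag{11}
$$

Both inequalities hold for $k=0$. Since $k2^{-p}\le\tau_N/2\le\tau_k/2$, the first one implies

$$
U(x^k,R\tau_k/2)\subset U(x^0,R).
$$

Suppose that (11) holds for some $k<N$. By (10), $q$ is $(R\tau_k/2,R)$-regular at $x^k$ in the direction $y$. The radius in Theorem 2.2 is $\tau_k/16$, and the step $\tau_k/32=\tau_k-\tau_{k+1}$ is half of it. So there is a real point $\hat x\in U(x^0,R)$ with

$$
q(\hat x)=q(x^k)-(\tau_k-\tau_{k+1})q(x^0),\qquad \|\hat x-x^k\|\le R(\tau_k-\tau_{k+1}).
$$

By (9) and Step 3, $\|x^{k+1}-\hat x\|\le2^{-p}R$. This proves the first inequality for $k+1$. In particular $x^{k+1}\in U(x^0,R)$, so $\|q(x^{k+1})-q(\hat x)\|\le2^{-p}\Lambda R$. The second inequality follows.

Condition (10) at $x^0$ gives $\|q(x^0)\|\le\Lambda R$. Hence $\|q(x^N)\|\le\frac32\tau_N\Lambda R\le\epsilon$. The bounds on $N$ and $p$ follow from Step 1.

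(ii) A rational $\Lambda$ of polynomial length is obtained by summing absolute values of the entries of $J(x^0)$ and of $2RB$. If $\epsilon>\Lambda R$, we return $x^0$. Otherwise $N$ and $p$ are polynomially bounded.

In Step 3 we round to a fixed dyadic grid with mesh of order $2^{-p}R/n$. The iterates stay in the ball, so their lengths have a common polynomial bound. The same is then true of $c_1$ and of the coefficients of $J(x^k)^{-1}B$. Let $E$ be a common denominator of these numbers. By induction in (7), $E^{2j-1}c_j$ is an integer vector, and (8) gives $\|c_j\|\le R(16/\tau_k)^j$. So Steps 2 and 3 take polynomial time.

(iii) Apply (i) with $\epsilon\to0$ and take a limit point $x^*$. The midpoint of $x^N$ and $x^*$ lies in the open ball. Thus (3) and (4) give the distance bound. □

When $n=m+1$, Theorem 2.3 applies directly to $q=(f_0-M,f_1,\dots,f_m)$ whenever (10) holds. Since $0\le F(x,M)\le\|q(x)\|^2$, it then solves the global subproblem of the OPFA algorithm.

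For arbitrary $n$ and $m$, the optimality conditions of (1) form a square system. Let $u=(x,\mu,w,\sigma)\in\mathbb R^{n+2m+1}$ and define the quadratic map

$$
q(u)=\begin{pmatrix}\nabla f_0(x)+\sum_{i\in I}\mu_i\nabla f_i(x)\\ (f_i(x)+w_i-\sigma\mu_i)_{i\in I}\\ (\mu_iw_i)_{i\in I}\\ f_0(x)-\sigma\end{pmatrix}. \tag{12}
$$

Let $e$ be the last coordinate vector. If $f_0(x)>M$, define $\pi(x,M)=(x,\mu,w,\sigma)$ by

$$
\sigma=f_0(x)-M,\qquad \mu_i=\max\{f_i(x),0\}/\sigma,\qquad w_i=\max\{-f_i(x),0\}.
$$

Substitution gives

$$
q(\pi(x,M))=\Big(\frac{\nabla_xF(x,M)}{2\sigma},\,0,\,0,\,M\Big). \tag{13}
$$

**Theorem 2.4.** *Let $x^0$ be a stationary point of $F(\cdot,M_0)$ with $f_0(x^0)>M_0$, and let $u^0=\pi(x^0,M_0)$. Suppose that the map (12) is $(R,\beta)$-regular at $u^0$ in the direction $e$. For each real $M$ with $|M-M_0|<R/\beta$, the system $q(u)=Me$ has a unique solution $u(M)=(x(M),\mu(M),w(M),\sigma(M))$ in $U(u^0,R)$. Moreover:*

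*(i) If $\sigma(M)>0$, then $x(M)$ is a stationary point of $F(\cdot,M)$. If $\sigma(M)=0$, then $x(M)$ is a KKT point of (P) with objective value $M$.*

*(ii) If $x^0$ is a local minimizer of $F(\cdot,M_0)$ and $\sigma>0$ on the closed interval between $M_0$ and $M$, then $x(M)$ is a strict local minimizer of $F(\cdot,M)$.*

*(iii) One factorization and $p$ linear solves give a polynomial in $M$ that differs from $u(M)$ by at most $2^{-p}R/8$ whenever $|M-M_0|\le R/(16\beta)$. For every $M$ with $|M-M_0|<R/\beta$, Theorem 2.3 applies to $q-Me$ at $u^0$.*

*Proof.* The solution of $u'=J(u)^{-1}e$, $u(M_0)=u^0$, has speed at most $\beta$. It therefore exists and stays in the ball for $|M-M_0|<R/\beta$. By (13), $q(u^0)=M_0e$, and so $q(u(M))=Me$. Uniqueness follows from (4).

(i) We have $\mu_iw_i=0$ along the curve. Also $(\mu_i,w_i)\ne(0,0)$, since otherwise a row of $J$ would vanish. By continuity, $(\mu_i,w_i)$ stays on the open half-axis on which it starts. Thus $\mu,w\ge0$.

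If $\sigma(M)>0$, the equations $f_i=\sigma\mu_i-w_i$ show that $u(M)=\pi(x(M),M)$, and (13) gives stationarity. If $\sigma(M)=0$, the system $q(u)=Me$ consists of the KKT conditions and the equation $f_0(x)=M$.

(ii) While $\sigma>0$, each $f_i(x(M))$ is nonzero and keeps its sign. So $F$ and $\pi$ are smooth near the curve. Differentiating (13) at a stationary point gives

$$
J(u(M))\,D_x\pi\,h=\Big(\frac{\nabla_x^2F\,h}{2\sigma},\,0,\,0,\,0\Big).
$$

The left side is nonzero for $h\ne0$. Hence the Hessian is nonsingular along the curve. It is continuous, and positive semidefinite at $M_0$, so it is positive definite throughout.

(iii) The first claim is Theorem 2.2 with $z=M-M_0$. For the second, note that $\|J(u)^{-1}(q(u^0)-Me)\|\le\beta|M-M_0|<R$ on the ball. □

Theorems 2.3 and 2.4 take regularity as a hypothesis. We next consider a class of problems (P), nonconvex in general, for which it can be proved:

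$$
(P_A)\qquad\min\ f_0(x)=x^T(Ax+d)\quad\text{s.t.}\quad x\ge0,\ \ Ax+d\ge0.
$$

The objective is nonnegative on the feasible set, and its zeros there are the solutions of the linear complementarity problem. We assume that $A$ is a $P_*(\kappa)$ matrix [7] for a known $\kappa\ge0$, that is,

$$
h^TAh\ge-4\kappa\sum_{i=1}^n\max\{h_i(Ah)_i,0\}\qquad\text{for all }h\in\mathbb R^n. \tag{14}
$$

Now let $q_i(x)=x_i(Ax+d)_i$, so that $f_0=\sum_iq_i$. Following (2) in the direction $y=-q(x^0)$ moves the objective value to $(1-z)f_0(x^0)$. The next algorithm lowers this objective parameter geometrically.

**A Modified PSA Algorithm:**

**Step 1:** Take $x^0$ with $x^0>0$ and $Ax^0+d>0$. Let $M_0=f_0(x^0)$, $0<\epsilon\le M_0$ and $k=0$. Put

$$
\nu=\frac{M_0}{\min_iq_i(x^0)},\qquad\theta=\frac1{160\sqrt{(1+2\kappa)\nu}},\qquad N=\Big\lceil\frac1\theta\ln\frac{2M_0}\epsilon\Big\rceil,\qquad p=\lceil\log_2N\rceil.
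$$

**Step 2:** Compute $c_1,\dots,c_p$ from (7) at $x^k$, with $y=-q(x^k)$.

**Step 3:** Let $x^{k+1}=x^k+\sum_{j=1}^pc_j\theta^j$.

**Step 4:** Increase $k$ by one. If $k=N$, stop. Otherwise return to Step 2.

**Theorem 2.5.** *Under (14), and in exact arithmetic, all iterates of the modified PSA algorithm are strictly feasible for $(P_A)$, and $f_0(x^N)\le\epsilon$. Each iteration uses one factorization and $\lceil\log_2N\rceil$ linear solves. If the starting point is well centered, in the sense that $\min_iq_i(x^0)\ge M_0/(2n)$, then*

$$
N=O\Big(\sqrt{(1+\kappa)n}\,\log\frac{2M_0}\epsilon\Big).
$$

*Proof.* We first establish regularity at a strictly feasible point $\bar x$. Write $\bar v=A\bar x+d$, and use the Euclidean norm

$$
\|h\|_{\bar x}^2=\sum_{i=1}^n\Big(\frac{h_i}{\bar x_i}\Big)^2+\sum_{i=1}^n\Big(\frac{(Ah)_i}{\bar v_i}\Big)^2.
$$

Let $\|x-\bar x\|_{\bar x}<1/2$ and $v=Ax+d$. Then all ratios $x_i/\bar x_i$ and $v_i/\bar v_i$ lie in $(1/2,3/2)$.

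The equation $J(x)h=y$ reads $v_ih_i+x_i(Ah)_i=y_i$. With the usual scaling [7],

$$
g_i=h_i\sqrt{v_i/x_i},\qquad g_i'=(Ah)_i\sqrt{x_i/v_i},\qquad r_i=y_i/\sqrt{x_iv_i},
$$

it becomes $g+g'=r$. Since $h_i(Ah)_i=g_ig_i'\le r_i^2/4$, condition (14) gives

$$
\sum_i(g_i^2+g_i'^2)=\sum_ir_i^2-2h^TAh\le(1+2\kappa)\sum_ir_i^2.
$$

Taking $y=0$ shows that $J(x)$ is invertible. For $y=-q(\bar x)$, the bounds on the ratios give

$$
r_i^2\le4q_i(\bar x),\qquad\Big(\frac{h_i}{\bar x_i}\Big)^2+\Big(\frac{(Ah)_i}{\bar v_i}\Big)^2\le\frac{3(g_i^2+g_i'^2)}{q_i(\bar x)}.
$$

Consequently

$$
\|J(x)^{-1}q(\bar x)\|_{\bar x}^2\le12(1+2\kappa)\,\frac{\sum_iq_i(\bar x)}{\min_iq_i(\bar x)}. \tag{15}
$$

We now show by induction that $x^k$ is strictly feasible and that, for all $i$,

$$
\Big(1-\frac1{7N}\Big)^k\le\frac{q_i(x^k)}{(1-\theta)^kq_i(x^0)}\le\Big(1+\frac1{7N}\Big)^k. \tag{16}
$$

This is true for $k=0$. Suppose that it holds for some $k<N$. The bounds in (16) lie in $[6/7,7/6]$, so the last fraction in (15), at $\bar x=x^k$, is at most $2\nu$. Hence $q$ is $(1/2,\beta)$-regular at $x^k$ in the direction $-q(x^k)$, for the norm $\|\cdot\|_{x^k}$, with

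$$
\beta=5\sqrt{(1+2\kappa)\nu}.
$$

The radius in Theorem 2.2 is $1/(16\beta)=2\theta$. By (9), there is a real point $\hat x$ with

$$
q(\hat x)=(1-\theta)q(x^k),\qquad\|\hat x-x^k\|_{x^k}\le\frac1{32},\qquad\|x^{k+1}-\hat x\|_{x^k}\le\frac1{16N}.
$$

Each component of $\hat x$ and $A\hat x+d$ is therefore at least $31/32$ of its value at $x^k$. Passing from $\hat x$ to $x^{k+1}$ changes it by a relative amount of at most $1/(15N)$. So $x^{k+1}$ is strictly feasible, and $q_i(x^{k+1})$ differs from $q_i(\hat x)$ by a relative amount of at most

$$
\frac2{15N}+\frac1{225N^2}\le\frac1{7N}.
$$

This proves (16) for $k+1$.

Summing over $i$ gives $f_0(x^N)\le\frac76(1-\theta)^NM_0\le\epsilon$. For a well-centered starting point $\nu\le2n$, which gives the stated bound on $N$. □

## 3. Examples.

The following examples are worked out in closed form. Throughout, $K\ge1$ is a parameter.

**Example 3.1** Consider

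$$
\min\ -x_1\quad\text{s.t.}\quad K(x_2-x_1^2)\le0,\quad -K(x_2-x_1^2)\le0,
$$

with $M=-1/4$. Then $F(x,M)=\|q(x)\|^2$, where $q=(x_1-1/4,\ K(x_2-x_1^2))$. Take $x^0=0$ and $R=1$. We have $J(x)^{-1}q(0)=-(1,2x_1)/4$, so (10) holds. The PSA algorithm reaches $F\le1/64$ in $O(\log(2K))$ iterations.

In comparison, the level set $\{F\le F(0,M)\}$ lies in the strip $|x_2-x_1^2|\le1/(4K)$. Take a segment in this set along which $x_1$ changes by $\ell$. The value of $x_2-x_1^2$ at its midpoint exceeds the mean of the values at its ends by $\ell^2/4$. Hence $|\ell|\le\sqrt{2/K}$. Reaching $F\le1/64$ requires $x_1\ge1/8$. So any polygonal path from $x^0$ along which the penalty does not increase needs at least $\sqrt{K/128}$ segments.

**Example 3.2** Let

$$
q(x)=(Kx_1,\ \ x_2+Kx_1x_3,\ \ x_3-Kx_1x_2),\qquad x^0=(0,1/K,0),\qquad R=1.
$$

The equation $J(x)h=y$ gives $h_1=y_1/K$ and

$$
\begin{pmatrix}1&Kx_1\\-Kx_1&1\end{pmatrix}\begin{pmatrix}h_2\\h_3\end{pmatrix}=\begin{pmatrix}y_2-x_3y_1\\y_3+x_2y_1\end{pmatrix}.
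$$

For real $x$, the inverse of this $2\times2$ matrix has norm at most one. So $\|J(x)^{-1}\|$ is bounded on the ball independently of $K$.

First take $y=(1,1,0)$. We can use $\beta=4$, and Theorem 2.2 gives the radius $1/32$ for every $K$. Here $\|c_1\|\ge1$ and $\|J(x^0)^{-1}B\|\ge K/2$. In the same norm, the Kantorovich and Smale conditions therefore cover only $|z|=O(1/K)$.

Next take $y=(1,0,0)$. We can use $\beta=1+2/K$, and the solution has

$$
x_2(z)=\frac1{K(1+z^2)}.
$$

Its radius of convergence is 1, while $R/\beta\to1$ as $K\to\infty$. So the constant $1/8$ in Theorem 2.2 cannot be replaced by any number greater than 1.

**Example 3.3** The cubic $q(x)=x+Kx^3$ has $q'(x)\ge1$ on the whole real line. With $x^0=0$ and $y=1$, the condition of Definition 2.1 holds for $\beta=1$ and every $R$. Yet the inverse has branch points at

$$
z=\pm\frac{2i}{3\sqrt{3K}}.
$$

Thus Theorem 2.2 fails in degree three, whatever constant is used.

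**Example 3.4** In $(P_A)$, let $K>4$ and

$$
A=\begin{pmatrix}1&0\\K&1\end{pmatrix},\qquad d=\begin{pmatrix}0\\-K\end{pmatrix},\qquad x^0=\begin{pmatrix}1\\1\end{pmatrix}.
$$

Since $h_2(Kh_1+h_2)\ge-K^2h_1^2/4$, condition (14) holds with $1+4\kappa=K^2/4$. Also $q(x^0)=(1,1)$. The curve $q(x)=(1-z)q(x^0)$ satisfies

$$
x_1=\sqrt{1-z},\qquad x_2^2+K(x_1-1)x_2-x_1^2=0.
$$

The discriminant has simple zeros at $x_1=K/(K\pm2i)$. They give branch points with

$$
|z|=\frac{4\sqrt{K^2+1}}{K^2+4}\le\frac4K=\frac2{\sqrt{1+4\kappa}}.
$$

So the radius of convergence used in Theorem 2.5 has the best possible order in $\kappa$. This is not a lower bound on the total number of iterations.

## 4. Conclusions.

For a square system of real quadratic equations, a bound on first-order sensitivity over a ball guarantees how far a parameter can be moved by a convergent power series, independently of curvature. This gives polynomial-time global minimization of the least-squares penalty under (10), an explicit range for extrapolating an objective parameter, and a square-root dependence on $\kappa$ for $P_*(\kappa)$ complementarity problems.

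Outside Theorem 2.5, regularity on the whole ball is an assumption, and the algorithm does not verify it, although the final residual can be checked. We do not know whether a polynomial bound holds for underdetermined quadratic systems with a uniformly surjective Jacobian. We also do not know whether Newton's method itself is polynomial under (10), or which constant between $1/8$ and $1$ is best in Theorem 2.2.
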